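\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \textit{#2}\par\smallskip}

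\begin{document}

\title[Critical NLS: Control from an arbitrary open set]{Approximate control of the Schr\"odinger equation in $\R^3$ from an arbitrary open set: The focusing critical case with generic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the focusing energy-critical Schr\"odinger equation in $\R^3$ driven by a force supported in an arbitrary nonempty open set, for instance a small ball. We prove that the states which can be reached from rest, in any prescribed positive time, are dense in $H^1(\R^3)$. The same holds if one starts from a compactly supported Gevrey function of order less than two, or from any element of a dense $G_\delta$ subset of $H^1(\R^3)$, with no restriction on size or symmetry. For the defocusing equation and a bounded control region the conclusion is false. We first construct a thin spherical shell that leaves the control region, almost blows up on a distant sphere, and comes back. We then bound its nonradial instabilities in Gevrey spaces. Lastly, we show that the round trip of the shell multiplies the state by a phase which drives it into the control region.
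\end{abstract}

\maketitle

\section{Introduction}
The quintic Schr\"odinger equation
\begin{equation}\label{nls}
i\partial_tu+\Delta u\pm|u|^4u=0,\qquad x\in\R^3,
\end{equation}
is energy-critical: the rescaling $u\mapsto\lambda^{1/2}u(\lambda^2t,\lambda x)$ maps solutions to solutions and preserves
$$\frac12\int_{\R^3}|\nabla u|^2\,dx\mp\frac16\int_{\R^3}|u|^6\,dx.$$
The two signs share the same small-data theory \cite{CW}, but not the same large-data behavior. All finite-energy solutions of the defocusing equation (sign $-$) are global \cite{CKSTT}, whereas those of the focusing equation (sign $+$) may blow up \cite{Gl,KM}. We show here that the attraction responsible for blow-up also allows a force confined to a small ball to act on the whole space.

\subsection{Addressed issues and review of the literature}
Let $\omega\subset\R^3$ be a nonempty open set. We study the system
\begin{equation}\label{sys}
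\begin{cases}
i\partial_tu+\Delta u+|u|^4u=h&\text{on }[0,T]\times\R^3,\\
u(0)=u_0\in H^1(\R^3),
\end{cases}
\end{equation}
where the control $h$ is supported in $\omega$. Solutions are always taken in the class
$$C([0,T];H^1(\R^3))\cap L^{10}(0,T;W^{1,30/13}(\R^3)).$$

Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD} proved, for both signs, that small data can be driven to zero when $\omega$ is the exterior of a ball. They asked about large data and about more general control regions. We take up the two questions together, with no assumption on the region.

\medskip
\noindent\textbf{Control problem:} Let $\omega$ be any nonempty open set and let $T>0$. Can the solution of \eqref{sys} be brought arbitrarily close, at time $T$, to a prescribed state of $H^1(\R^3)$?
\medskip

For bounded $\omega$ one cannot ask to reach every state exactly, since a solution starting from rest satisfies $|x|u(T)\in L^2$. The linear equation is approximately controllable by Holmgren's theorem. However, translating the data to infinity shows that no observability inequality holds, so the perturbation argument of \cite{RZ,BCCD} is unavailable even for small states.

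Let us recall what is known for related problems. On compact manifolds, Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{La} controlled large data for defocusing subcritical equations in large time, under geometric assumptions. Niu and Xiang \cite{NX} recently proved that the cubic equation on the circle is globally exactly controllable in any time from any nonempty open set. They use fast wave packets that travel around the circle and modify the phase of the state on their way.

In noncompact geometries, T\"aufer \cite{Ta} controlled the linear equation from periodic open sets, and Niu and Zhao \cite{NZ} treated a nonlinear equation on $\R^2\times\mathbb T$. Capistrano-Filho, Rosier and Zhang \cite{CRZ} obtained local exact controllability outside a non-trapping obstacle, including the energy-critical case. In these works the control region is unbounded. Mu\~noz \cite{Mu} steered generalized KdV solitons with a control that travels with them.

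There are also global results in small time for bilinear controls, that is, for potentials acting throughout the domain \cite{BP,BCP,Ne}. They build on the control of phases introduced by Duca and Nersesyan \cite{DN}. We know of no earlier controllability result for \eqref{sys} with a bounded control region.

\subsection{Main results}
Let $G_c$ be the set of compactly supported Gevrey functions of order less than two. These are the $u\in C_c^\infty(\R^3)$ such that $\|\partial^\alpha u\|_{L^\infty}\le C^{|\alpha|+1}(\alpha!)^{\varsigma}$ for some $C>0$, some $\varsigma<2$ and all $\alpha$. This set contains $0$ and is dense in $H^1(\R^3)$.

\begin{theorem}[Approximate controllability from any open set]\label{main}
There is a dense $G_\delta$ subset $\mathcal D$ of $H^1(\R^3)$, containing $G_c$, with the following property. Let $\omega\subset\R^3$ be open and nonempty, and let $T>0$. For every $u_0\in\mathcal D$, every $u_1\in H^1(\R^3)$ and every $\delta>0$, there is $h\in C_c^\infty((0,T)\times\omega)$ such that the solution of \eqref{sys} exists on $[0,T]$ and
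$$\|u(T)-u_1\|_{H^1}<\delta.$$
\end{theorem}

\begin{corollary}\label{cor}
Let $\omega$ be open and nonempty and let $T>0$. Consider \eqref{sys} with controls in $C_c^\infty((0,T)\times\omega)$.
\begin{itemize}
\item[i)] For every $u_0\in\mathcal D$, some control makes the solution exist for all $t\geq0$ and scatter.
\item[ii)] The data that can be driven exactly to zero at time $T$ are dense in $H^1(\R^3)$.
\end{itemize}
\end{corollary}

Item i) covers data in $G_c$ with negative energy, which blow up in the absence of control, however far from $\omega$ they are supported. The focusing sign is essential, as a standard virial computation shows.

\begin{proposition}\label{defoc}
Replace $|u|^4u$ by $-|u|^4u$ in \eqref{sys}, and let $\omega$ be bounded. For every $u_0\in H^1(\R^3)$ and $T>0$, the states reached at time $T$ with controls in $L^1(0,T;H^1)$ supported in $\omega$ are not dense in $H^1(\R^3)$.
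\end{proposition}

Let us outline the proof of Theorem \ref{main}, assuming $0\in\omega$. A fast and intense wave sent through the state multiplies it by a phase. In $\R^3$ such a wave normally escapes, carrying a huge $H^1$ norm, so we need one that comes back. We use a spherical shell whose radial profile is the one-dimensional ground state. As it approaches a large radius $R$, it becomes extremely thin. The nonlinearity then acts as a surface tension and reverses its velocity. With a suitable tuning, the shell thickens again much more slowly than it moves inwards, and all of it but $O(R^{-\infty})$ returns to $\omega$.

The round trip takes a time $o(1)$ and multiplies the state by $e^{ic/|x|^4}$, where $c>0$ is at our disposal. For large $c$, this phase sends the state into $\omega$, where it is absorbed. To create a state, we emit it with the opposite phase and use the shell to stop it.

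\begin{remark}
The origin of the ingredients is as follows.
\begin{itemize}
\item \emph{Control strategy.} We follow Coron's return method \cite{Co}. Producing a phase with a fast packet emitted by a localized force is done in \cite{NX}, where the packet returns because the domain is a circle. Turning phases into transport is an idea of \cite{BP}.
\item \emph{The shell.} Blow-up on a sphere for the quintic equation is due to Rapha\"el \cite{Ra} and Rapha\"el and Szeftel \cite{RS}; see also \cite{HR}. Our profile expansion is modeled on \cite{MRS,HPR,LMR}. Solutions that narrowly avoid mass-critical blow-up appear in \cite{Me}.
\item \emph{New points.} These are the shell that returns completely (Lemma \ref{ode} and Proposition \ref{shell}) and the bound on its nonradial perturbations (Proposition \ref{tame}). The latter loses a power of $R$ and a bounded amount of Gevrey regularity in the angle.
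\end{itemize}
\end{remark}

\subsection{Structure of this work}
Section \ref{S2} recalls the Cauchy theory and reduces the problem to the construction of approximate solutions on a cylinder. Section \ref{S3} is devoted to the shell and its stability. The results stated above are proved in Section \ref{S4}, and Section \ref{S5} lists some remaining questions.

\section{A review of the Cauchy problem}\label{S2}
We write $N(u)=|u|^4u$, $N'(u)z=3|u|^4z+2|u|^2u^2\bar z$ and $\jb{x}=(1+|x|^2)^{1/2}$. The norm of $L^2(\R)$ is $\|\cdot\|$, and $(f_1,f_2)=\mathrm{Re}\int_\R f_1\overline{f_2}$.

\subsection{Stability in the energy space}

\begin{lemma}\label{cauchy}
Solutions of \eqref{sys} are unique. The pairs $(u_0,h)\in H^1\times L^1(0,T;H^1)$ for which the solution exists on $[0,T]$ form an open set, on which $u(T)\in H^1$ depends continuously on $(u_0,h)$. If $h=0$ and $\|u_0\|_{H^1}$ is small, the solution is global, scatters, and satisfies $\sup_t\|u(t)\|_{H^1}\le C\|u_0\|_{H^1}$.
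\end{lemma}

This is classical; see \cite{CW} and \cite[Section 2]{BCCD}. With $Y=L^{10}_tW^{1,30/13}_x$, one combines the Strichartz estimates with
$$\|N(u)-N(v)\|_{L^2_tW^{1,6/5}_x}\lesssim(\|u\|_Y^4+\|v\|_Y^4)\|u-v\|_Y$$
on finitely many intervals where $\|u\|_Y$ is small.

\begin{definition}
We write $u_0\rightsquigarrow u_1$ if, for every $\delta>0$, there are $T\in(0,\delta)$ and $h\in C_c^\infty((0,T)\times\omega)$ such that the solution of \eqref{sys} satisfies $\|u(T)-u_1\|_{H^1}<\delta$.
\end{definition}

By Lemma \ref{cauchy}, this relation is transitive. It is unchanged if we allow controls in $L^1(0,T;H^1)$ supported in a compact subset of $\omega$. It is also closed with respect to $u_1$. Moreover,
\begin{equation}\label{kick}
u_0\rightsquigarrow u_0+\psi\qquad\text{for }u_0\in C_c^\infty(\R^3),\ \psi\in C_c^\infty(\omega).
\end{equation}
Indeed, if $v$ is the smooth uncontrolled solution with datum $u_0$ and $T$ is small, then $v+(t/T)\psi$ solves \eqref{sys} with a force supported in $\operatorname{supp}\psi$.

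Translation and scaling preserve $G_c$, so until the last step of the proof of Theorem \ref{main} we assume that $\{|x|\le4\}\subset\omega$.

\subsection{An auxiliary equation on a cylinder}
Fix a smooth $g\ge0$ on $\R$ with $g=0$ for $r\le1/2$ and $g=r^{-2}$ for $r\ge1$. For $(r,\sigma)\in\R\times\mathbb S^2$, consider
\begin{equation}\label{cyl}
\cE(w):=i\partial_tw+\partial_r^2w+g\Delta_{\mathbb S^2}w+g^2N(w)=0.
\end{equation}
Let $\chi$ be smooth and real, with $\chi=0$ for $r\le1$ and $\chi=1$ for $r\ge2$. Set
$$(\cT w)(r\sigma)=r^{-1}\chi(r)w(r,\sigma),\qquad r>0.$$
The map $\cT$ is bounded from $H^1(\R\times\mathbb S^2)$ to $H^1(\R^3)$. If $w$ solves \eqref{cyl}, then $\cT w$ solves the equation in \eqref{sys} with
\begin{equation}\label{force}
h=r^{-1}\big(2\chi'\partial_rw+\chi''w+(\chi^5-\chi)g^2N(w)\big),
\end{equation}
which is supported in $\{1\le|x|\le2\}$. Thus we choose a control by choosing the initial datum of \eqref{cyl} in the invisible region $r<1$.

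Let $\Pi_n$ be the projection onto spherical harmonics of degree $n$. A Hilbert norm $|\cdot|$ on functions of one variable is applied to $\Pi_nz$ by taking the $L^2(\mathbb S^2)$ norm of $\sigma\mapsto|\Pi_nz(\cdot,\sigma)|$. For $\kappa\ge0$, put
$$|f|_n^2=\jb n^4\|f\|^2+\|f'\|^2+\|rf\|^2,$$
$$\|z\|_\kappa=\sum_{n\ge0}\jb n e^{\kappa\sqrt n}|\Pi_nz|_n,\qquad [a]_\kappa=\sum_{n\ge0}\jb n^4e^{\kappa\sqrt n}\|\Pi_na\|_{L^\infty}.$$
Commuting with $\partial_r$ and $r$ shows that the linear group of \eqref{cyl} has norm at most $e^{C|t|}$ for $\|\cdot\|_\kappa$.

Let $\cG$ be the Fr\'echet space of smooth $f$ such that $[\jb r^i\partial_r^jf]_\kappa<\infty$ for all $i,j,\kappa$. It is stable under products, conjugation and $\Delta_{\mathbb S^2}$. If $u\in G_c$ has order $\varsigma$, then
\begin{equation}\label{gev}
f(r,\sigma):=r\chi(r/2)u(r\sigma)\in\cG.
\end{equation}
Indeed, $\|\Delta_{\mathbb S^2}^k\partial_r^jf\|_{L^\infty}\le C_j^{k+1}((2k)!)^\varsigma$, where we may take $\varsigma\in(1,2)$. Optimizing in $k$ gives $\|\Pi_n\partial_r^jf\|_{L^\infty}\lesssim\exp(-c_jn^{1/\varsigma})$, and $1/\varsigma>1/2$.

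\begin{lemma}\label{prod}
The following hold uniformly in $\kappa\geq0$.
\begin{itemize}
\item[i)] $\|zw\|_\kappa\lesssim\|z\|_\kappa\|w\|_{\kappa/2}+\|z\|_{\kappa/2}\|w\|_\kappa$.
\item[ii)] In the definition of $\|\cdot\|_\kappa$, replace $|\cdot|_n$ by Hilbert norms with $|f|^*_n\le|f|^*_{n+j}\lesssim\jb j^2|f|^*_n$. Suppose that multiplication by $\Pi_ja(\cdot,\sigma)$ is bounded by $M_j$ for all these norms and all $\sigma$. Then multiplication by $a$ has norm $\lesssim\sum_j\jb j^4e^{\kappa\sqrt j}M_j$.
\end{itemize}
\end{lemma}

\begin{proof}
A product of harmonics of degrees $j$ and $n$ has at most $2j+1$ components, which are orthogonal and of degree at most $n+j$. The Cauchy--Schwarz inequality and $\sqrt{n+j}\le\sqrt n+\sqrt j$ give ii). For i), we may assume $j\le n$. We then use $\sqrt{n+j}\le\sqrt n+\frac12\sqrt j$, the bound $|f_1f_2|_{2n}\lesssim\|f_1\|_{H^1}|f_2|_n$, and
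$$\sup_\sigma\|\Pi_jz(\cdot,\sigma)\|_{H^1(\R)}\lesssim\jb j^{1/2}|\Pi_jz|_j.\qedhere$$
\end{proof}

\subsection{Approximate solutions}
From now on, functions and time intervals depend on a parameter $R\to\infty$. Constants do not depend on $R$, and each estimate is asserted for $R$ large enough. A quantity is \emph{negligible} if it is $O(R^{-j})$ for every $j$. We write $a=\cO(d)$ if $\sup_t[\partial_r^ja]_\kappa\le C_{j,\kappa}\,d$ for all $j$ and $\kappa$.

\begin{definition}
An \emph{approximate solution} is a family of continuous, piecewise $C^1$ maps $w:[t_-,t_+]\to\cG$, with $t_+-t_-\le1$, such that for every $\kappa$ the quantity $\sup_t\|w\|_\kappa$ is bounded by a power of $R$ and $\sup_t\|\cE(w)\|_\kappa$ is negligible.

Let $\cU(t,t')$ be the propagator of the linearization of \eqref{cyl} at $w$. We call $w$ \emph{tame} if there are a constant $C$ and nonincreasing continuous functions $\kappa:[t_-,t_+]\to[1,C]$ such that
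\begin{equation}\label{tamedef}
\|\cU(t,t')z\|_{\kappa(t)}\le R^C\|z\|_{\kappa(t')},\qquad t'\le t.
\end{equation}
\end{definition}

Several constructions below gain a fixed power of $R$ at each step. Only countably many seminorms are involved. Hence, stopping after a number of steps that tends to infinity slowly enough with $R$ gives a negligible error and preserves the other bounds. We use this diagonal argument without further comment.

\begin{lemma}\label{exact}
Let $w$ be a tame approximate solution. Let $f_-\in\cG$ be such that $\|f_--w(t_-)\|_\kappa$ is negligible for every $\kappa$. For large $R$, there is $f_+\in\cG$, with $\|f_+-w(t_+)\|_1$ negligible, such that a control in $C([t_-,t_+];H^1)$ supported in $\{|x|\le2\}$ drives $\cT f_-$ exactly to $\cT f_+$.
\end{lemma}

\begin{proof}
The function $\tilde w=w+z$ solves \eqref{cyl} with datum $f_-$ if
\begin{align*}
z(t)={}&\cU(t,t_-)(f_--w(t_-))\\
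&+\int_{t_-}^t\cU(t,t')\Big(i\cE(w)+ig^2\big(N(w+z)-N(w)-N'(w)z\big)\Big)dt'.
\end{align*}
We work in the unit ball of the norm $\sup_t\|z(t)\|_{\kappa(t)}$. By \eqref{tamedef} and Lemma \ref{prod}, the right-hand side is negligible at $z=0$, and its Lipschitz constant on the ball of radius $d$ is at most $R^Cd$. It therefore has a negligible fixed point.

It remains to check persistence of regularity. Since $\|N(\tilde w)\|_{2\kappa}\lesssim\|\tilde w\|_\kappa^4\|\tilde w\|_{2\kappa}$, Gronwall's lemma propagates all the norms $\|\cdot\|_\kappa$, starting from $\kappa=1$. Next, apply $r^i\partial_r^{i'}$ to \eqref{cyl}, with $i+i'=j\ge2$. The commutator with $\partial_r^2$ has order at most $j$ in $(r,\partial_r)$, and the commutator with $g\Delta_{\mathbb S^2}$ has order less than $j$ in $(r,\partial_r)$. The nonlinear terms are bounded linearly by the norms of order $j$ once those of lower order are known. Induction on $j$, for all $\kappa$ at once, gives $\tilde w\in C([t_-,t_+];\cG)$. We take $f_+=\tilde w(t_+)$ and the force \eqref{force} associated with $\tilde w$.
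\end{proof}

\begin{lemma}\label{plain}
Suppose that $V=g^2|w|^4$ and $V=g^2|w|^2w^2$ both satisfy
\begin{equation}\label{weak}
\int[V]_\kappa\,dt\le C_\kappa,\qquad\int[\partial_rV]_\kappa\,dt\le R^{C_\kappa}\qquad\text{for every }\kappa.
\end{equation}
Then \eqref{tamedef} holds with constant $\kappa$, uniformly for $\kappa$ in bounded sets.
\end{lemma}

\begin{proof}
Use the norms $(|f|_n^*)^2=\jb n^4\|f\|^2+R^{-2C}(\|f'\|^2+\|rf\|^2)$ with $C$ large. The linear group is still uniformly bounded. By Lemma \ref{prod}, multiplication by $V$ has norm $\lesssim[V]_\kappa+R^{-C}[\partial_rV]_\kappa$. We conclude by Gronwall's lemma.
\end{proof}

\section{The returning shell}\label{S3}
Fix $c>0$. The small parameters $\eps$ and $\eta$ are tied to $R$ by
\begin{equation}\label{param}
\eta=\eps^{1/m_0},\qquad 18R^4\eps=c\,\eta.
\end{equation}
Here $m_0\ge100$ is an absolute constant, chosen in Subsection \ref{motion}. We also fix a real even cutoff $\chi_0\in C_c^\infty((-1,1))$ equal to $1$ on $[-\frac12,\frac12]$.

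\subsection{The profile}
Let $Q(y)=3^{1/4}\cosh^{-1/2}(2y)$. It solves $Q''-Q+Q^5=0$, with $\int Q^4=3$ and $\int Q^6=\frac32\|Q\|^2$. Set
$$\cL z=-z''+z-N'(Q)z,\qquad Q_1=\tfrac12Q+yQ'.$$
The operator $\cL$ is $\R$-linear and symmetric for $(\cdot,\cdot)$. We use the following facts, which go back to Weinstein \cite{We}; see also \cite[Section 1.4]{LMR}.

The kernel of $\cL$ is spanned by $iQ$ and $Q'$. The equation $\cL z=F$ has a solution in the Schwartz space $\cS$ whenever $F\in\cS$ is orthogonal to this kernel. We have $\cL Q_1=-2Q$, $(Q_1,Q)=0$ and $(Q_1,y^2Q)=-\|yQ\|^2$. The real even solution $Q_2$ of $\cL Q_2=y^2Q$ thus satisfies $(Q_2,Q)\ne0$. For a suitable $C_0$,
\begin{equation}\label{coer}
(\cL\xi,\xi)+C_0(\xi,Q)^2\simeq\|\xi\|_{H^1}^2\qquad\text{if }\xi\perp iQ_2,\ y^2Q,\ yQ.
\end{equation}
Finally, $e^{-is\cL}$ is bounded in $H^1$ on an invariant complement of the generalized kernel of $i\cL$, whose longest Jordan chain has length four. Commuting with $i\cL$, we get
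\begin{equation}\label{cubic}
\|e^{-is\cL}\|_{H^m\to H^m}\le C_m\jb s^3\qquad(m=1,3,5,\dots).
\end{equation}

Given functions $\rho(t)$ and $\lambda(t)>0$, introduce the variables $s,y$ by
$$r=R(1+\rho+\lambda y),\qquad ds=(R\lambda)^{-2}dt,\qquad s|_{t=0}=0.$$
Define $q,b,A,B$ by
\begin{equation}\label{mod}
\rho_s=q,\qquad\lambda_s=b\lambda,\qquad b_s=b^2+4B,\qquad q_s=2bq+2\lambda A,
\end{equation}
and put
$$\cJ P=\Big(\frac R\lambda\Big)^{1/2}e^{i\Phi}P,\qquad\Phi=s+\int_0^s\frac{q^2}{4\lambda^2}\,ds'+\frac{q}{2\lambda}y+\frac b4y^2.$$
With $G=R^2g(r)$, a direct computation gives
\begin{equation}\label{lens}
\cE(\cJ P)=(R\lambda)^{-2}\cJ\Big(iP_s+P_{yy}-P-(Ay+By^2)P+\lambda^2G\Delta_{\mathbb S^2}P+G^2N(P)\Big).
\end{equation}
Note that $G=(1+\rho+\lambda y)^{-2}$ where $r\ge1$.

We look for a radial $P$, and for $A$ and $B$, as functions of $X=(\rho,\lambda,b,q)$. We give these four variables the weights $2,2,1,3$ and set $|X|=|\rho|^{1/2}+|\lambda|^{1/2}+|b|+|q|^{1/3}$. By \eqref{mod}, $\partial_s$ becomes
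$$D=q\partial_\rho+b\lambda\partial_\lambda+(b^2+4B)\partial_b+(2bq+2\lambda A)\partial_q.$$

\begin{lemma}\label{profile}
Let $\beta=8\|Q\|^2/\|yQ\|^2$. Near $X=0$ there are smooth functions $A(X),B(X)\in\R$ and $P(X)\in\cS$ with the following properties.
\begin{itemize}
\item[i)] On $\{|\lambda y|\le1/4\}$, the function
$$\Psi=iDP+P_{yy}-P-(Ay+By^2)P+(1+\rho+\lambda y)^{-4}N(P)$$
and all its $y$-derivatives are $O(|X|^j\jb y^{-j})$ for every $j$.
\item[ii)] $P-Q=O(|\rho|+|\lambda|+|q|)$ in $\cS$, and
$$|A+2\lambda|+|4B-\beta\rho|\lesssim(|\rho|+|\lambda|)|X|^2+|q||X|.$$
\item[iii)] Changing $(b,q)$ into $(-b,-q)$ preserves $A$ and $B$ and conjugates $P$.
\end{itemize}
\end{lemma}

\begin{proof}
We first solve $\Psi=0$ and $M:=\|P\|^2-\|Q\|^2=0$ in formal power series in $X$, starting from $P=Q$ and $A=B=0$. Suppose that $\Psi$ and $M$ have no terms of weight less than $j$, where $j\ge2$, and call $\Psi_j,M_j$ their terms of weight $j$. The operator $D$ raises the weight. So adding terms $P_j,A_j,B_j$ of weight $j$ removes $\Psi_j$ and $M_j$ exactly when
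$$\cL P_j+(A_jy+B_jy^2)Q=\Psi_j,\qquad2(P_j,Q)=-M_j.$$
The identity $(\Psi,iP)=\frac12DM$ shows that $(\Psi_j,iQ)=0$. Pairing with $Q'$ and $Q_1$, we see that the system is solvable if and only if
$$-\tfrac12\|Q\|^2A_j=(\Psi_j,Q'),\qquad M_j-\|yQ\|^2B_j=(\Psi_j,Q_1).$$
This determines $A_j$ and $B_j$, and then a unique $P_j$ orthogonal to the kernel of $\cL$. Since $\Psi_2=-4(\rho+\lambda y)Q^5$ and $M_2=0$, we find $A_2=-2\lambda$ and $4B_2=\beta\rho$.

By uniqueness the series satisfy iii), so $A$ and $B$ contain only even weights. The ideal generated by $\rho,\lambda,q$ is preserved by $D$, so by induction it contains $P-Q$, $A$ and $B$. Write $P-Q$, $A+2\lambda$ and $4B-\beta\rho$ as combinations of these generators, apply Borel's lemma to the coefficients, and symmetrize. This gives smooth functions satisfying ii) and iii).

Finally, replace $\lambda y$ in $(1+\rho+\lambda y)^{-4}$ by $\lambda y\chi_0(2\lambda y)$. Then $\Psi$ is a smooth $\cS$-valued function of $X$ with zero Taylor series, which proves i).
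\end{proof}

\subsection{The motion of the shell}\label{motion}
Set $t=\eps^3R^2\tau$, $\rho=\eps^2p(\tau)$ and $\lambda=\eps^2\ell(\tau)$. With dots denoting $\tau$-derivatives,
$$ds=\frac{d\tau}{\eps\ell^2},\qquad b=\eps\ell\dot\ell,\qquad q=\eps^3\ell^2\dot p,$$
and \eqref{mod} becomes
\begin{equation}\label{full}
\ddot p=2\eps^{-2}\ell^{-3}A,\qquad\ddot\ell=4\eps^{-2}\ell^{-3}B.
\end{equation}
By Lemma \ref{profile}, its leading part is
\begin{equation}\label{model}
\ddot p=-4\ell^{-2},\qquad\ddot\ell=\beta p\ell^{-3}.
\end{equation}
We need orbits along which the shell thickens much more slowly than it moves.

\begin{lemma}\label{ode}
For every small $\eta>0$, system \eqref{model} has a global solution, even in $\tau$, such that
\begin{equation}\label{b1}
\ell\simeq\jb\tau^{3/4}+\eta|\tau|,\qquad|\dot\ell|\lesssim\ell/\jb\tau,\qquad|p|\lesssim\jb\tau,\qquad|\dot p|\lesssim1,
\end{equation}
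and, for $\tau\ge\tau_0$,
\begin{equation}\label{b2}
-\dot p\simeq1,\qquad-p\simeq\tau,\qquad|\dot\ell-\eta|\lesssim\tau^{-1/4}.
\end{equation}
The constants and $\tau_0$ are absolute.
\end{lemma}

\begin{proof}
Take $p(0)=p_*$, $\ell(0)=1$ and zero initial velocities. Let $\mathcal A$ be the set of $p_*$ for which the solution is global and $\dot\ell$ has a limit $e(p_*)\in(0,\infty)$ as $\tau\to+\infty$.

\step{1}{The set $\mathcal A$ is open and contains all large numbers.}
In a region $\{\ell\ge e\tau/2,\ |p|\le C\tau\}$ the accelerations are $O(\tau^{-2})$. Consider a solution that is close, at a large time $\tau'$, to one with $p_*\in\mathcal A$. By a continuity argument it stays in such a region afterwards, and its velocities vary by $O(1/\tau')$. Hence $\mathcal A$ is open and $e$ is continuous.

Now divide $p$ by $p_*$ and multiply $\tau$ by $\sqrt{p_*}$. This replaces the coefficient $4$ in \eqref{model} by $4p_*^{-2}$. The limit system as $p_*\to\infty$ has the solution $p=1$, $\ell=(1+\beta\tau^2)^{1/2}$. The same argument then shows that large $p_*$ belong to $\mathcal A$.

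\step{2}{The function $e$ takes all small positive values.}
If $p_*\le0$, then $\dot\ell<0$ for $\tau>0$, so $p_*\notin\mathcal A$. If $p_*\in\mathcal A$, the strictly concave function $p$ vanishes exactly once on $(0,\infty)$. Thus $\dot\ell$ first increases from $0$ and then decreases to $e(p_*)$. In particular $\dot\ell\ge0$ and $\ell\ge1$ for $\tau\geq0$.

Let $(p_-,\infty)$ be the unbounded component of $\mathcal A$, and let $p_*\in(p_-,p_-+1]$. Since $\ell$ is uniformly bounded on $[0,1]$, we have $-\dot p(1)\gtrsim1$. So there is a uniform $\tau_0$ such that $-\dot p\gtrsim1$ and $-p\gtrsim\tau$ for $\tau\ge\tau_0$. On that half-line, $\dot\ell\ge e(p_*)$.

The solution with $p_*=p_-$ satisfies $\ell\ge1$ by continuity, so it is global. If $e(p_*)$ did not tend to $0$ as $p_*\downarrow p_-$, its velocity $\dot\ell$ would decrease to a positive limit. This would give $p_-\in\mathcal A$, a contradiction. Hence, for small $\eta$, we can choose $p_*\in(p_-,p_-+1]$ with $e(p_*)=\eta$.

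\step{3}{Uniform bounds.}
For $\tau\ge2\tau_0$, concavity gives $\dot\ell(\tau)\le2\ell(\tau)/\tau$ and $\ell(2\tau)\le3\ell(\tau)$. Therefore
$$\frac{2\ell(\tau)}{\tau}\ge\dot\ell(\tau)\ge\beta\int_\tau^{2\tau}\frac{|p|}{\ell^3}\,d\tau'\gtrsim\frac{\tau^2}{\ell(\tau)^3},$$
that is, $\ell\gtrsim\jb\tau^{3/4}$. The first equation now gives $|\dot p|\lesssim1$. The second one, integrated from $+\infty$, gives $0\le\dot\ell-\eta\lesssim\tau^{-1/4}$ for $\tau\ge\tau_0$. The other bounds follow by integration.
\end{proof}

We now pass to the full system. Define
$$\nu=\frac{\eps\ell^2}{\jb\tau},\qquad\tau_1=\eps^{-1}\eta^{-3/2},\qquad\tau_2=\eps^{-1}\eta^{-2}.$$
As long as \eqref{b1} holds, we have $\nu\simeq\eps(\jb\tau^{1/2}+\eta^2|\tau|)$ and
\begin{equation}\label{nu}
|\rho|+\lambda\lesssim\eps^2\jb\tau\lesssim\nu^2,\qquad|b|\lesssim\nu,\qquad|q|\lesssim\eps^2\jb\tau\nu,\qquad|\nu_s|\lesssim\nu^2.
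\end{equation}
In particular $|X|\lesssim\nu\lesssim\eta^{1/2}$ for $|\tau|\le\tau_1$.

Solve \eqref{full}, with $A,B$ from Lemma \ref{profile} and the initial data of Lemma \ref{ode}. Let $d(\tau)$ be the largest difference on $[0,\tau]$ between its velocities and those of Lemma \ref{ode}. While $d\le\eps^{1/2}$ and $\tau\le\tau_1$, the bounds \eqref{b1} persist. The right-hand sides of \eqref{full} and \eqref{model} then differ by $O(\jb\tau\ell^{-3}\nu^2)=O(\eps^2)$, and that of \eqref{model} has Lipschitz constant $O(\jb\tau\ell^{-4})$. Thus
$$d(\tau)\lesssim\eps^2\tau_1+\int_0^\tau\jb{\tau'}^2\ell^{-4}d(\tau')\,d\tau'.$$
By \eqref{b1}, $\int\jb\tau^2\ell^{-4}d\tau\lesssim|\log\eta|$. Hence $d\lesssim\eps\eta^{-C}$ with an absolute $C$. Choosing $m_0\ge4C$ closes the argument on $[0,\tau_1]$.

For $\tau\ge\tau_1$ we set $A=B=0$, so that $p$ and $\ell$ continue as affine functions. We extend them evenly to $\tau<0$, which is consistent with Lemma \ref{profile} iii). Then \eqref{b1} and \eqref{nu} hold for all $\tau$, and
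\begin{equation}\label{late}
-\dot p\simeq1,\quad-p\simeq\tau,\quad\dot\ell=\eta(1+o(1)),\quad\lambda\simeq\eta|\rho|\qquad(\tau\ge\tau_1).
\end{equation}
Let $\tau_3<\tau_4$ be the positive times at which $\rho=-1/2$ and $\rho=-3/2$. Both are of order $\eps^{-2}$. We call $t_j,s_j$ the values of $t,s$ at $\tau_j$. We record that
\begin{equation}\label{times}
t_4\simeq\eps R^2\lesssim R^{-2},\quad s_3-s_1\lesssim\eta^{-1/2},\quad s_3-s_2\lesssim1,
\end{equation}
\begin{equation}\label{mid}
\nu\lesssim1\ \text{ and }\ \lambda\lesssim\eps/\eta\simeq R^{-4}\qquad(|\tau|\le\tau_2),
\end{equation}
\begin{equation}\label{ints}
\int_{-s_2}^{s_2}\nu\,ds=\int_{-\tau_2}^{\tau_2}\frac{d\tau}{\jb\tau}\lesssim\log R,\qquad\int_{-s_2}^{s_2}\sqrt\lambda\,ds\le\int_\R\frac{d\tau}{\ell^{3/2}}\lesssim1.
\end{equation}

\begin{proposition}\label{shell}
There is a radial approximate solution $U=\cJ P$ on $[-t_3,t_3]$, with $U(-t)=\overline{U(t)}$, such that $P$ is supported in $\{|y|\le\eta^{-3/4}\}$ and
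\begin{align}
\|P-Q\|_{H^m}&\le C_m\eps^{1/2}&&(|t|\le t_3,\ m\ge0),\label{P1}\\
\|\jb y^2(P-Q)\|_{H^2}+|A|+|B|&\lesssim\nu^2&&(|t|\le t_2).\label{P2}
\end{align}
On the support of $U$ we have $r\ge R/4$.
\end{proposition}

\begin{proof}
On $[0,s_1]$ we take the profile of Lemma \ref{profile}. Its error is negligible because $|X|\lesssim\eta^{1/2}$. The bounds follow from \eqref{nu}, which also gives $P(s_1)-Q=O(\eps\eta^{-3/2})$ in $\cS$.

On $[s_1,s_3]$ we continue $P$ as the solution of
$$iP_s+P_{yy}-P+(1+\Gamma)N(P)=0,\qquad\Gamma=\chi_0(\eta^{3/4}y/2)(G^2-1).$$
By \eqref{late}, $|\lambda y|\lesssim\eta^{1/4}|\rho|$ on the support of the cutoff. So $r\ge R/4$ there, and all $y$-derivatives of $\Gamma$ are $O(|\rho|)$. Moreover, $\int_{s_1}^{s_3}|\rho|\,ds\lesssim\eps\eta^{-2}|\log\eps|$.

Let $z=P-Q$. While $\|z\|_{H^m}\le1$, Duhamel's formula, \eqref{cubic} and \eqref{times} give
$$\|z\|_{H^m}\lesssim\eta^{-3/2}\Big(\eps\eta^{-2}|\log\eps|+\eta^{-1/2}\sup\|z\|_{H^m}^2\Big).$$
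Hence the solution exists up to $s_3$, and $\|z\|_{H^m}\lesssim\eps\eta^{-4}$ for every $m$.

To localize $z$, write its equation as
$$iz_s+z_{yy}-z+(1+\Gamma)|P|^4z=\big(Q^4-(1+\Gamma)|P|^4\big)Q.$$
The potential is real, so
$$\frac d{ds}\|\jb y^jz\|\lesssim\|\jb y^{j-1}z_y\|+\eps\eta^{-4}+|\rho|.$$
By interpolation, $\|\jb y^{j-1}z_y\|\lesssim\eta^{1/2}\|\jb y^jz\|+\eta^{-(j-1)/2}\|z\|_{H^j}$. Gronwall's lemma gives $\|\jb y^jz\|\lesssim\eps\eta^{-4-j/2}$ for all $j$. Interpolating with the $H^m$ bounds, we find that $P$ is negligible in every $H^m(\{|y|>\frac12\eta^{-3/4}\})$. We also obtain \eqref{P2}, since $\nu^2\gtrsim\eta$ on $[s_1,s_2]$.

Finally, multiply $P$ by $\chi_0(\eta^{3/4}y)$ on all of $[0,s_3]$, which creates only negligible errors, and set $P(-s)=\overline{P(s)}$. The conclusion follows from \eqref{lens}.
\end{proof}

\subsection{Nonradial perturbations}
One-dimensional solitons are subject to transverse instability \cite{RT}, so we do not expect a polynomial bound in Sobolev spaces. We show that harmonics of degree $n$ are amplified at most by $R^Ce^{C\sqrt n}$. The estimate must allow for the state to be controlled, which will be supported in
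$$J=\{0\le r\le R^{1/8}\}.$$

\begin{proposition}\label{tame}
Let $v=\cO(1)$ be an approximate solution on $[-t_3,t_3]$, supported in $J$. Then $U+v$ is a tame approximate solution.
\end{proposition}

\begin{proof}
The supports of $U$ and $v$ are disjoint, so $U+v$ is an approximate solution. We have $g^2|U|^4dt=G^2|P|^4ds$, with $G\lesssim1$ on the support of $P$. By \eqref{times}, Lemma \ref{plain} applies on $t_2\le|t|\le t_3$. It remains to treat $|t|\le t_2$.

We first omit $v$, and write the perturbation as $\cJ Z$. For fixed $n$ and $\sigma$, the function $\Pi_nZ(\cdot,\sigma)$, still denoted by $Z$, solves
\begin{equation}\label{mode}
Z_s=-i\cL Z-i\cW Z+i\cV Z,
\end{equation}
where
$$\cW=Ay+By^2+K,\qquad K=\lambda^2n(n+1)G,\qquad\cV=G^2N'(P)-N'(Q).$$
Put $k=\lambda n$. By \eqref{mid}, $|G_y|\lesssim R^3\lambda\lesssim1$. Hence
\begin{equation}\label{Wb}
|K|\lesssim k^2\jb y,\qquad|K_y|\lesssim k^2,\qquad|\cW_y|\lesssim\nu^2\jb y+k^2.
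\end{equation}
By \eqref{nu} and \eqref{P2}, the coefficients of $\cV$ and their $y$-derivatives are $O(\nu^2\jb y^{-2})$. By density, we may assume in the computations below that $Z$ is a Schwartz function.

Let $I_n$ be the possibly empty interval of times $|t|\le t_2$ on which $\eps^2n(\jb\tau^{3/4}+\eta|\tau|)\le1$. Then $k\lesssim1$ on $I_n$, and $k\gtrsim1$ outside it.

\step{1}{High angular frequencies.}
Set
$$|Z|_{n,s}^2=(1+k^4)\|Z\|^2+\|Z_y\|^2+\nu^2\|yZ\|^2.$$
The potential $\cW$ is real, $k_s=bk$ and $\nu\lesssim1$. So \eqref{nu} and \eqref{Wb} give $\frac d{ds}|Z|_{n,s}\lesssim|Z|_{n,s}$. Outside $I_n$, this is $\lesssim\sqrt k\,|Z|_{n,s}$.

\step{2}{Low angular frequencies.}
On $I_n$, let $\mu=\nu+\sqrt k$. Then $\eps\lesssim\mu\lesssim1$, $k^2\le\mu^4$ and $|\mu_s|\lesssim\mu^2$. By \eqref{P1}, there is a unique and uniformly bounded decomposition
$$Z=\gamma\,iP+\zeta+\xi,\qquad\zeta=a_1Q_1+a_2Q',\qquad\xi\perp iQ_2,\ y^2Q,\ yQ,$$
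with real $\gamma,a_1,a_2$. Define $E=E_{n,s}(Z)$ by
$$E^2=\mu^4\gamma^2+\mu^2|a|^2+(\cL\xi,\xi)+C_0(\xi,Q)^2+\nu^2\|y\xi\|^2+\mu^{-2}(Z,P)^2.$$
The powers of $\mu$ follow the Jordan chain of $i\cL$. The term $\nu^2\|y\xi\|^2$ handles the quadratic potential, as in \cite{Ma}. By \eqref{coer}, $E$ is a Hilbert norm, and
\begin{equation}\label{comp}
\mu^2|Z|_{n,s}\lesssim E\lesssim|Z|_{n,s}+\mu^{-1}|(Z,P)|.
\end{equation}
We claim that
\begin{equation}\label{claim}
\frac d{ds}E^2\lesssim\mu E^2.
\end{equation}

Since $(iP,P)=(\zeta,Q)=0$, we have
\begin{equation}\label{xiQ}
|(\xi,Q)|=|(Z,P)-(\zeta+\xi,P-Q)|\lesssim\mu E.
\end{equation}
Let $\Psi$ be the negligible error in the equation of $P$, that is, the bracket in \eqref{lens}. By gauge invariance, $iP$ solves \eqref{mode} with $K=0$ up to the source $\Psi$. Consequently
\begin{equation}\label{xi}
\xi_s+i\cL\xi+i\cW\xi=-(\gamma_s-2a_1)iP-(a_1)_sQ_1-(a_2)_sQ'+F,
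\end{equation}
where
$$F=\gamma(KP-\Psi)+2ia_1(Q-P)-i\cW\zeta+i\cV(\zeta+\xi).$$
By \eqref{P2} and \eqref{Wb},
$$\|F\|_{H^1}+\|yF\|\lesssim\mu^4|\gamma|+\mu^2(|a|+\|\xi\|_{H^1})\lesssim\mu E.$$
Pairing \eqref{xi} with $iQ_2$, $y^2Q$ and $yQ$, and then with $Q$, gives
$$|\gamma_s-2a_1|+|a_s|+|(\xi_s,Q)|\lesssim E.$$
Together with \eqref{xiQ}, this bounds the derivatives of $\mu^4\gamma^2$, $\mu^2|a|^2$ and $(\xi,Q)^2$ by $C\mu E^2$.

Next, \eqref{xi} gives
\begin{align*}
\frac12\frac d{ds}(\cL\xi,\xi)={}&-(\cL\xi,i\cW\xi)-(\gamma_s-2a_1)\big(\xi,\cL(iP-iQ)\big)\\
&+2(a_1)_s(\xi,Q)+(\cL\xi,F).
\end{align*}
The last three terms are $O(\mu E^2)$, by \eqref{P2}, \eqref{xiQ} and the bound on $F$. So is the first one, by \eqref{Wb} and the identity
$$(\cL\xi,i\cW\xi)=(\xi_y,i\cW_y\xi)-2(Q^4\bar\xi,i\cW\xi).$$
Equation \eqref{xi} also gives $\frac d{ds}\|y\xi\|^2\lesssim\|y\xi\|E$. Hence the derivative of $\nu^2\|y\xi\|^2$ is at most $C\nu E^2$.

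Finally, since $N'(P)$ is symmetric and $N'(P)(iP)=iN(P)$, we have the linearized conservation of mass
$$\frac d{ds}(Z,P)=-(iKZ,P)-(Z,i\Psi)=O(\mu^4\|Z\|)=O(\mu^2E).$$
This bounds the derivative of $\mu^{-2}(Z,P)^2$ by $C\mu E^2$, and proves \eqref{claim}.

\step{3}{Summation, and the effect of $v$.}
Outside $I_n$, set $E_{n,s}=|\cdot|_{n,s}$. The definition of $E_{n,s}$ changes at most twice. At those times $\mu\simeq1$, so the two norms are uniformly equivalent by \eqref{comp}. Thus, for $s'\le s$ and all $n$,
$$E_{n,s}(Z(s))\le C_1\exp\Big(C_1\int_{s'}^s(\nu+\sqrt{\lambda n})\Big)E_{n,s'}(Z(s')).$$
For functions on the cylinder, define
$$\kappa(s)=1+C_1\int_s^{s_2}\sqrt\lambda\,ds',\qquad\mathbf E_s(Z)=\sum_n\jb ne^{\kappa(s)\sqrt n}E_{n,s}(\Pi_nZ).$$
By \eqref{ints}, $\kappa$ is bounded. In these norms, the propagator of the linearization at $U$ is bounded by $C_1\exp(C_1\int_{s'}^s\nu)$.

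The presence of $v$ adds the term
$$\mathcal BZ=i(R\lambda)^2g^2\big(3|v|^4Z+2|v|^2v^2e^{-2i\Phi}\bar Z\big)$$
to the equation. On $J$ we have $|y|\simeq1/\lambda$, and therefore $|\Phi_y|\lesssim\nu|y|$. Also $\partial_y=R\lambda\partial_r$ with $R\lambda\lesssim1$. By Lemma \ref{prod} ii), $\mathcal B$ has norm $O((R\lambda)^2)$ for the sum built on the norms $|\cdot|_{n,s}$. Since $\mathcal BZ$ vanishes on the support of $P$, \eqref{comp} gives
$$\mathbf E_s(\mathcal BZ)\lesssim(R\lambda)^2\nu^{-2}\mathbf E_s(Z).$$
Moreover,
$$\int_{-s_2}^{s_2}(R\lambda)^2\nu^{-2}ds\lesssim\eps R^2\int_{-\tau_2}^{\tau_2}\frac{d\tau}{\jb\tau}=o(1).$$
By Gronwall's lemma and \eqref{ints}, the full propagator is bounded by $R^C$ in the norms $\mathbf E_s$. Lastly, $E_{n,s}(Z)$ and $|\cJ Z|_n$ are equivalent up to a fixed power of $R$, uniformly in $n$. This proves \eqref{tamedef}, with $\kappa$ extended by constants for $|t|\ge t_2$.
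\end{proof}

\section{Controllability for the critical nonlinear Schr\"odinger equation}\label{S4}

\subsection{The shell crosses the state}
Between $t_3$ and $t_4$ the shell travels from $r=R/2$ to $r=-R/2$. We describe this stage by weakly nonlinear geometric optics; see \cite{CDS,NX} for related expansions.

\begin{lemma}\label{cross}
There is a real radial function $S=\cO(1)$ on $J$, with $\sup_J|S-\frac c2g^2|\to0$, for which the following holds. Let $f_3=\cO(1)$ be supported in $J$. Then there are $f_4$ supported in $J$ and an approximate solution $w$ on $[t_3,t_4]$, satisfying \eqref{weak}, such that
$$w(t_3)=U(t_3)+f_3,\qquad w(t_4)=f_4\ \text{ for }r\ge0,\qquad f_4=e^{iS}f_3+\cO(R^{-1/4}).$$
The same is true if $f_4$ is prescribed instead of $f_3$.
\end{lemma}

\begin{proof}
Set
$$\Omega=\frac1{\eps R}\gtrsim R^3,\qquad\alpha=\Big(\frac\eta R\Big)^{1/2},\qquad\vartheta=\frac1{\alpha^4\Omega}\simeq\frac1{\eta R}.$$
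Then $\Omega(t_4-t_3)\simeq R$, $\vartheta\le R^{-1/4}$, $\vartheta\alpha\le R^{-5/4}$ and $\alpha\ge R^{-3/4}$. In this proof, the bounds $\cO(\cdot)$ are also required for all derivatives with respect to $\Omega t$.

\step{1}{The ansatz.}
Since $A=B=0$, the phase $\phi=\Phi-(s-s_3)$, viewed as a function of $(t,r)$, satisfies
$$\phi_t+\phi_r^2=0,\qquad2\phi_r=\Omega(\dot p+\dot\ell y),\qquad\phi_{rr}\simeq\Omega/R.$$
Its rays are the lines on which $y$ is constant. We have $\lambda\simeq\eta$, and in the tube $\Sigma=\{|y|\le\eta^{-3/4}\}$,
\begin{equation}\label{tube}
-\phi_r\simeq\Omega,\qquad\partial_ry\simeq\vartheta,\qquad\partial_ty\simeq\Omega\vartheta.
\end{equation}
The tube lies in $\{r\ge R/4\}$ at time $t_3$ and in $\{r<0\}$ at time $t_4$.

For a finite sum $w=\alpha^{-1}\sum_me^{im\phi}a_m$, we have $\cE(w)=\alpha^{-1}\Omega\sum_me^{im\phi}\Psi_m$, where
\begin{gather*}
\Psi_m=(m-m^2)\frac{\phi_r^2}\Omega a_m+iY_ma_m+\frac1\Omega(\partial_r^2+g\Delta_{\mathbb S^2})a_m+\vartheta g^2N_m(a),\\
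Y_m=\Omega^{-1}(\partial_t+2m\phi_r\partial_r+m\phi_{rr}),\\
N_m(a)=\sum_{m_1-m_2+m_3-m_4+m_5=m}a_{m_1}\bar a_{m_2}a_{m_3}\bar a_{m_4}a_{m_5}.
\end{gather*}
We impose
\begin{equation}\label{supp}
\operatorname{supp}a_m\subset J\ \text{ if }m\ne1,\qquad\operatorname{supp}a_m\subset\Sigma\ \text{ if }m\ne0.
\end{equation}
The $\Psi_m$ inherit these conditions. At the times $t_3$ and $t_4$, only $a_0$ and $a_1$ can be nonzero.

\step{2}{The leading terms.}
Let $\sa$ be the radial solution of
$$iY_1\sa+\vartheta g^2N(\sa)=0,\qquad\sa(t_3)=(\eta/\lambda)^{1/2}P(s_3,y).$$
Integrating along the rays, we find $|\sa|=(\eta/\lambda)^{1/2}|P(s_3,y)|$ and $\sa=\cO(1)$. Here we use \eqref{P1} and the integrability of $g^2$ and its derivatives. By \eqref{P1} and \eqref{tube},
\begin{equation}\label{transit}
\sup_r\ \vartheta\int_{t_3}^{t_4}\big|\partial_r^j|\sa|^4\big|\,\Omega\,dt\le C_j\qquad(j\ge0).
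\end{equation}
Hence the phase
$$\Theta(t,r)=3\vartheta g^2\int_{t_3}^t|\sa|^4\,\Omega\,dt'=3g^2R^4\int_{s_3}^s|P(s_3,y(s',r))|^4ds'$$
is $\cO(1)$. We set $S=\Theta(t_4,\cdot)$.

In $\Sigma\cap J$ we have $\rho=-1+o(1)$. Since $p$ and $\ell$ are affine for $\tau\geq\tau_1$, and $\tau_1\ll\tau_3$, we also have $\ell\dot p=\eta p(1+o(1))$. So, at fixed $r$,
$$\partial_sy=-\eps\ell(\dot p+\dot\ell y)=\frac\eta\eps(1+o(1))\qquad\text{in }\Sigma\cap J.$$
Changing variables and using $\int Q^4=3$ and \eqref{param}, we obtain, uniformly on $J$,
$$S=9g^2R^4\frac\eps\eta(1+o(1))=\frac c2g^2+o(1).$$

The first approximation $a^0$ is given by $a_1^0=\sa$ and $a_0^0=\alpha e^{i\Theta}f_3$, the other amplitudes being zero. If $f_4$ is prescribed, we take $a_0^0=\alpha e^{i(\Theta-S)}f_4$ instead. In both cases,
$$\Psi_0,\Psi_1=\cO(\Omega^{-1}+\vartheta\alpha^2)=\cO(R^{-2}),\qquad\Psi_m=\cO(\vartheta\alpha)=\cO(R^{-1})\quad(m\ne0,1).$$

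\step{3}{The correctors.}
Suppose that $a$ satisfies \eqref{supp}, that $a-a^0=\cO(R^{-1})$, and that for some $d\le R^{-1}$,
\begin{equation}\label{ind}
\Psi_0,\Psi_1=\cO(d/R),\qquad\Psi_m=\cO(d)\quad(m\ne0,1).
\end{equation}
Define $a'_m=\Omega\Psi_m/((m^2-m)\phi_r^2)=\cO(d/\Omega)$ for $m\ne0,1$, and solve
$$iY_0a_0'+3\vartheta g^2|\sa|^4a_0'=-\Psi_0,\qquad iY_1a_1'+\vartheta g^2N'(\sa)a_1'=-\Psi_1.$$
We take $a_1'(t_3)=0$, and $a_0'=0$ at the time where the state is prescribed. These definitions preserve \eqref{supp}.

The last two equations are linear ordinary differential equations along the characteristics, and they commute with $\Pi_n$. Their zeroth-order coefficients, and all $r$-derivatives of these, have bounded integrals with respect to $\Omega\,dt$. For the first equation this is \eqref{transit}. For the second it follows from \eqref{tube}, the decay of $g$ and $\phi_{rr}\simeq\Omega/R$. The last bound also handles the commutator $[\partial_r,Y_1]=2\Omega^{-1}\phi_{rr}\partial_r$. Time derivatives are read off from the equations. Since $\Omega(t_4-t_3)\simeq R$, we obtain $a_0',a_1'=\cO(d)$.

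Apart from $\sa$, every contribution to $a+a'$ is $\cO(\alpha)$. The new errors are therefore $\cO(d/\Omega+\vartheta\alpha d)$ for $m=0,1$, and $\cO(d/\Omega+\vartheta d)$ otherwise. So $a+a'$ satisfies \eqref{ind} with $R^{-1/4}d$ in place of $d$.

Iterating, we get an approximate solution with $a-a^0=\cO(R^{-1})$. It has the required values at $t_3$ and $t_4$, with $f_j=\alpha^{-1}a_0(t_j)$, because $(\alpha R)^{-1}\le R^{-1/4}$.

\step{4}{Proof of \eqref{weak}.}
For both choices of $V$,
$$\int[V]_\kappa\,dt\lesssim\vartheta\int\sup_r\big(g^2|\sa|^4\big)\,\Omega\,dt+\vartheta\alpha R.$$
We bound the supremum by $\int|\partial_r(g^2|\sa|^4)|\,dr$ and use \eqref{transit}. The right-hand side is then $O(1)$. One $r$-derivative of $V$ costs at most a power of $R$.
\end{proof}

We can now compute the effect of the whole round trip.

\begin{proposition}\label{phase}
For every $f\in\cG$ and every $c>0$, we have $\cT f\rightsquigarrow e^{ic/|x|^4}\cT f$.
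\end{proposition}

\begin{proof}
We may assume that $f=0$ for $r\le0$. Let $f^R=\chi_0(R^{-1/8}r)f$. This function is $\cO(1)$ and supported in $J$, and $\|f-f^R\|_\kappa$ is negligible for all $\kappa$. We build $w$ on three consecutive intervals.

On $[-t_4,-t_3]$, apply Lemma \ref{cross} with $f_4=\overline{f^R}$ and use the symmetry $w(t)\mapsto\overline{w(-t)}$. The resulting function equals $f^R$ on $\{r\ge0\}$ at time $-t_4$. At time $-t_3$ it equals $U(-t_3)+\tilde f$, where $\tilde f=e^{iS}f^R+\cO(R^{-1/4})$ is supported in $J$.

On $[-t_3,t_3]$, take $w=U+v$, where $v$ is obtained from the iteration
$$v^0=\tilde f,\qquad v^{j+1}(t)=\tilde f+i\int_{-t_3}^t\big(\partial_r^2v^j+g\Delta_{\mathbb S^2}v^j+g^2N(v^j)\big)dt'.$$
Each step gains a factor $t_3\lesssim R^{-2}$. So $v=\tilde f+\cO(R^{-2})$ is an approximate solution supported in $J$.

On $[t_3,t_4]$, apply Lemma \ref{cross} with $f_3=v(t_3)$.

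By Lemma \ref{plain} and Proposition \ref{tame}, $w$ is a tame approximate solution on $[-t_4,t_4]$. On $\{r\ge0\}$,
$$w(t_4)=e^{2iS}f^R+\cO(R^{-1/4}).$$
The remainder is supported in $J$, so its $H^1$ norm is $O(R^{-1/4+1/16})$. The derivatives of $S$ are bounded, so $2S-cg^2\to0$ in $C^1(J)$. Hence $\cT w(t_4)\to e^{ic/|x|^4}\cT f$ in $H^1(\R^3)$.

Apply Lemma \ref{exact} with $f_-=w(-t_4)+f-f^R$, for which $\cT f_-=\cT f$. Since $t_4\to0$, the proposition follows.
\end{proof}

\subsection{Nonlinear system: Proof of Theorem \ref{main}}
Let $u_*\in G_c$ and let $f\in\cG$ be associated with it by \eqref{gev}. Then $f$ is supported in $\{2\le r\le r_1\}$ for some $r_1\geq2$, and $u_*-\cT f\in C_c^\infty(\omega)$.

\step{1}{A large phase drives the state into the control region.}
In this step the large parameter is $c$. Solve $\psi_\theta+\psi_r^2=0$, with $\psi(0,r)=r^{-4}$, along the rays
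$$r=r'-8\theta(r')^{-5},\qquad1\le r'\le r_1+1,\quad\theta\ge0.$$
Since $\partial r/\partial r'\ge1$, they do not cross, and $\psi$ is smooth. They all lie in $\{r<0\}$ at $\theta_0=(r_1+1)^6$. For $w=e^{ic\psi(ct,r)}a(ct,r,\sigma)$,
$$c^{-1}e^{-ic\psi}\cE(w)=i(\partial_\theta+2\psi_r\partial_r+\psi_{rr})a+c^{-1}\big(\partial_r^2a+g\Delta_{\mathbb S^2}a+g^2N(a)\big).$$
Expand $a$ in powers of $c^{-1}$, with $a|_{\theta=0}=f$, and solve the successive transport equations. All terms belong to $\cG$ and are supported on the rays issued from $[2,r_1]$.

This gives an approximate solution on $[0,\theta_0/c]$ that starts at $e^{icg^2}f$ and ends supported in $\{r<0\}$. It satisfies \eqref{weak}, so it is tame, and so is its time reversal.

\step{2}{We have $u_*\rightsquigarrow0$.}
By Step 1 and Lemma \ref{exact}, the state $e^{ic/|x|^4}\cT f$ can be driven in time $\theta_0/c$ to a state whose $H^1$ norm tends to $0$ as $c\to\infty$. Fix a large $c$ and such a control. By \eqref{kick} and Proposition \ref{phase},
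$$u_*\rightsquigarrow\cT f\rightsquigarrow e^{ic/|x|^4}\cT f.$$
We perform these operations accurately enough and then apply the fixed control. Lemma \ref{cauchy} gives $u_*\rightsquigarrow0$.

\step{3}{We have $0\rightsquigarrow u_1$ for every $u_1\in H^1(\R^3)$.}
Apply Step 1 to $\bar f$, reverse time, and use Lemma \ref{exact}. In time $\theta_0/c$, we drive $0$ exactly to $\cT f_c$, where $f_c\in\cG$ and $\|f_c-e^{-icg^2}f\|_1=O(c^{-j})$ for every $j$. For each fixed large $c$, Proposition \ref{phase} gives
$$\cT f_c\rightsquigarrow\cT(e^{icg^2}f_c).$$
Multiplication by $e^{icg^2}$ has norm $O(c)$ on $H^1$, so the last state tends to $\cT f$ as $c\to\infty$. Thus $0\rightsquigarrow\cT f\rightsquigarrow u_*$. Since $G_c$ is dense, $0\rightsquigarrow u_1$ for all $u_1\in H^1(\R^3)$.

\step{4}{Generic data and prescribed time.}
By translation and scaling, Steps 2 and 3 hold for every nonempty open set $\omega$. Let $(\omega_j)$ be a countable basis of open balls. Let $O_{j,m}$ be the set of data that can be driven into $\{\|u\|_{H^1}<1/m\}$, in a time less than $1/m$, by a smooth control with compact support in time and in $\omega_j$. This set is open by Lemma \ref{cauchy} and contains $G_c$ by Step 2. So
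$$\mathcal D=\bigcap_{j,m}O_{j,m}$$
is a dense $G_\delta$ set containing $G_c$. Moreover, $u_0\rightsquigarrow0$ for every $u_0\in\mathcal D$ and every $\omega$.

Now let $\omega,T,u_0,u_1,\delta$ be as in the theorem. By Step 3, some control drives $0$ to within $\delta$ of $u_1$ in a time $T'<T/2$. By Lemma \ref{cauchy}, it does the same for all data in a neighborhood $\mathcal N$ of $0$. We first drive $u_0$, in a time less than $T/2$, so close to $0$ that the uncontrolled solution remains in $\mathcal N$ afterwards. We wait until time $T-T'$ and then apply the control above. This proves Theorem \ref{main}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
For i), take $u_1=0$ and $\delta$ small, and use Lemma \ref{cauchy}. For ii), if $u$ is a controlled solution starting from $0$, then $\overline{u(T-t)}$ is a controlled solution going from $\overline{u(T)}$ to $0$. The states $\overline{u(T)}$ are dense by Theorem \ref{main}.
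\end{proof}

\subsection{Defocusing system: Proof of Proposition \ref{defoc}}
Choose $r_0>0$ with $\overline\omega\subset\{|x|<r_0\}$, and set $\zeta(r)=(r-r_0)_+(r_0+1-r)_+$. Let $a$ be the radial function that vanishes for $r\le r_0$ and satisfies $a''=\zeta^8$. It is convex, its derivatives of orders one to four are bounded, and
$$\Delta a\ge\zeta^8,\qquad|\Delta^2a|=|a''''+4a'''/r|\le C\zeta^6.$$
Put $\mathcal M(u)=2\,\mathrm{Im}\int\bar u\,\nabla a\cdot\nabla u\,dx$. The control vanishes on the support of $a$, so the virial identity reads
$$\frac d{dt}\mathcal M(u)=\int_{\R^3}\Big(4D^2a(\nabla u,\nabla\bar u)+\frac43\Delta a\,|u|^6-\Delta^2a\,|u|^2\Big)dx.$$
By Young's inequality, $C\zeta^6|u|^2\le\frac43\zeta^8|u|^6+C'\zeta^5$. Hence $\mathcal M(u(T))\ge\mathcal M(u_0)-C''T$ for every control. The functional $\mathcal M$ is continuous and unbounded below on $H^1(\R^3)$, so a nonempty open set of states is never reached. \qed

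\section{Comments and open issues}\label{S5}
We close with two observations.
\begin{itemize}
\item The local theorem of \cite{BCCD} does not depend on the sign of the nonlinearity. With a bounded control region, Theorem \ref{main} and Proposition \ref{defoc} show that the sign decides whether the states reachable from rest are dense.
\item When $\omega$ is the exterior of a ball, we can apply Theorem \ref{main} on $[0,T/2]$ and \cite[Theorem 1.1]{BCCD} on $[T/2,T]$. Every $u_0\in\mathcal D$ is then driven exactly to zero, in any time $T$, for the focusing equation.
\end{itemize}
The following questions are not settled here.
\begin{itemize}
\item[($\mathcal A$)] \textbf{All initial data:} Can one take $\mathcal D=H^1(\R^3)$? Proposition \ref{tame} allows the shell to amplify harmonics of degree $n$ by $R^Ce^{C\sqrt n}$. Our argument therefore does not cover an arbitrary rough or slowly decaying datum. The target, in contrast, is unrestricted.
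\item[($\mathcal B$)] \textbf{Other powers:} The motion \eqref{model} relies on the quintic power being mass-critical in one dimension. For which focusing powers, in dimensions two and higher, does the analogue of Theorem \ref{main} hold?
\item[($\mathcal C$)] \textbf{Cost of the control:} Our controls are very large. How does the least possible norm of $h$ depend on $T$, on $\delta$ and on the distance between $\omega$ and the states?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BCP} K. Beauchard, R. Carles and E. Pozzoli, \emph{Small-time approximate controllability of the logarithmic Schr\"odinger equation}, arXiv:2510.14461.
\bibitem{BP} K. Beauchard and E. Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.
\bibitem{BCCD} P. Braz e Silva, R. de A. Capistrano-Filho, J. D. do N. Carvalho and D. Dos Santos Ferreira, \emph{Control of the Schr\"odinger equation in $\R^3$: The critical case}, arXiv preprint, 2024.
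\bibitem{CRZ} R. de A. Capistrano-Filho, L. Rosier and B.-Y. Zhang, \emph{Nonlinear Schr\"odinger equation in an exterior domain}, arXiv:2610.11968.
\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, \emph{Multiphase weakly nonlinear geometric optics for Schr\"odinger equations}, SIAM J. Math. Anal. 42 (2010).
\bibitem{CW} T. Cazenave and F. B. Weissler, \emph{The Cauchy problem for the critical nonlinear Schr\"odinger equation in $H^s$}, Nonlinear Anal. 14 (1990).
\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, \emph{Global well-posedness and scattering for the energy-critical nonlinear Schr\"odinger equation in $\R^3$}, Ann. of Math. 167 (2008).
\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.
\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006).
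\bibitem{DN} A. Duca and V. Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103.
\bibitem{Gl} R. T. Glassey, \emph{On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations}, J. Math. Phys. 18 (1977).
\bibitem{HPR} J. Holmer, G. Perelman and S. Roudenko, \emph{A solution to the focusing 3d NLS that blows up on a contracting sphere}, arXiv:1212.6236.
\bibitem{HR} J. Holmer and S. Roudenko, \emph{Blow-up solutions on a sphere for the 3d quintic NLS in the energy space}, arXiv:1007.1217.
\bibitem{KM} C. E. Kenig and F. Merle, \emph{Global well-posedness, scattering and blow-up for the energy-critical, focusing, non-linear Schr\"odinger equation in the radial case}, Invent. Math. 166 (2006).
\bibitem{La} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on some compact manifolds of dimension 3}, SIAM J. Math. Anal. 42 (2010).
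\bibitem{LMR} S. Le Coz, Y. Martel and P. Rapha\"el, \emph{Minimal mass blow up solutions for a double power nonlinear Schr\"odinger equation}, arXiv:1406.6002.
\bibitem{Ma} N. Matsui, \emph{Minimal mass blow-up solutions for nonlinear Schr\"odinger equations with an inverse potential}, Nonlinear Anal. 213 (2021).
\bibitem{Me} F. Merle, \emph{On uniqueness and continuation properties after blow-up time of self-similar solutions of nonlinear Schr\"odinger equation with critical exponent and critical mass}, Comm. Pure Appl. Math. 45 (1992).
\bibitem{MRS} F. Merle, P. Rapha\"el and J. Szeftel, \emph{On collapsing ring blow up solutions to the mass supercritical NLS}, arXiv:1202.5218.
\bibitem{Mu} C. Mu\~noz, \emph{On approximate controllability of generalized KdV solitons}, arXiv:1206.2430.
\bibitem{Ne} V. Nersesyan, \emph{Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.
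\bibitem{NX} J. Niu and S. Xiang, \emph{Small-time global controllability of NLS on torus with localized internal control}, arXiv:2612.33071.
\bibitem{NZ} J. Niu and Z. Zhao, \emph{Observability and controllability for Schr\"odinger equations in the semi-periodic setting}, arXiv:2502.09312.
\bibitem{Ra} P. Rapha\"el, \emph{Existence and stability of a solution blowing up on a sphere for an $L^2$-supercritical nonlinear Schr\"odinger equation}, Duke Math. J. 134 (2006).
\bibitem{RS} P. Rapha\"el and J. Szeftel, \emph{Standing ring blow up solutions to the $N$-dimensional quintic nonlinear Schr\"odinger equation}, Comm. Math. Phys. 290 (2009).
\bibitem{RZ} L. Rosier and B.-Y. Zhang, \emph{Exact boundary controllability of the nonlinear Schr\"odinger equation}, J. Differential Equations 246 (2009).
\bibitem{RT} F. Rousset and N. Tzvetkov, \emph{Transverse nonlinear instability for two-dimensional dispersive models}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009).
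\bibitem{Ta} M. T\"aufer, \emph{Controllability of the Schr\"odinger equation on unbounded domains without geometric control condition}, arXiv:2206.10204.
\bibitem{We} M. I. Weinstein, \emph{Modulational stability of ground states of nonlinear Schr\"odinger equations}, SIAM J. Math. Anal. 16 (1985).
\end{thebibliography}

\end{document}
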